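\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\opt}{opt}
\newcommand{\III}{\boldsymbol{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{One conformity measure for all size-based criteria of efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Different criteria of efficiency for conformal prediction are optimised by different conformity measures. We show that one explicit conformity measure, which has no parameters, is nearly optimal for all size-based criteria at once, in both classification and regression. At significance level $\epsilon$, the expectation of any increasing function of the size of its prediction set is at most $C$ times that of any predictor with error probability about $2(1-1/C)\epsilon/\ln(1/\epsilon)$. We find the least possible loss in the level, including its leading constant, for every $C\ge1$. In particular, a single conformal predictor at level $\epsilon$ can match or beat, under every such criterion, every predictor at level about $\epsilon^2/2$, and the constant $1/2$ is optimal. Optimising one criterion, whichever it is, gives no guarantee of this kind. We also give finite-sample versions, with bounds free of the number of labels.
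\end{abstract}

\section{Introduction}

All conformal predictors are valid \cite{book}, so they are compared by efficiency. Vovk, Nouretdinov, Fedorova, Petej, and Gammerman \cite{criteria} examined ten criteria of efficiency under a known data-generating distribution and found four different optimal conformity measures. The average size of the prediction set leads to one of them, the frequency of multiple predictions to another, and the average excess over one label to a third. Each new criterion can be expected to add to the list. This is a difficulty whenever the same prediction sets go to several users, or to a user whose cost of handling a large set is unknown.

The response in \cite{criteria} was to recommend a class of criteria, called probabilistic. This paper asks whether the choice can be avoided: is there one conformity measure that does well under all criteria? We consider all criteria of the form $\Expect\phi(|\Gamma|)$, where $|\Gamma|$ is the size of the prediction set and $\phi$ is non-negative and non-decreasing. The competitor is any predictor with error probability at most $\delta$, and it may be designed for $\phi$. Our predictor does not know $\phi$ but works at a larger significance level $\epsilon$. The main results are:
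\begin{itemize}
\item
There is a simple conformity measure that is within a factor $C>1$ of all competitors under all these criteria, with $\delta$ smaller than $\epsilon$ by a factor of order $\ln(1/\epsilon)$. The conformity of an example is the probability that a random example is stranger in two respects at once: the rank of its label and its conditional p-value.
\item
The logarithm is necessary. For each $C\ge1$ we determine the smallest attainable $\epsilon$ to within $C\delta$. It is asymptotic to $\sqrt{2\delta}$ for $C=1$, and to $\lambda^{-1}\delta\ln(1/\delta)$ for $C=(e^\lambda-1)/\lambda$.
\item
No single criterion, probabilistic or not, can stand in for the others. Its optimal predictors can do very badly under another criterion, however small $\delta$ is.
\end{itemize}
Sections~\ref{sec:criteria} and~\ref{sec:idealised} contain the definitions. The new conformity measure is analysed in Section~\ref{sec:JT}. The exact bounds are stated in Section~\ref{sec:price} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:finite} deals with finite samples from an unknown distribution, and Section~\ref{sec:conclusion} lists open questions.

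The optimality results known to us treat one criterion at a time. This is so for the average size \cite{criteria,Sadinle,Hoff,TBR}, for its combination with the frequency of non-singletons \cite{WSD}, and for selection among conformal predictors \cite{YK}; see \cite{Boman} for a recent overview of conformity measures. The two ingredients of our measure are standard. The conditional p-value underlies adaptive prediction sets (APS) \cite{RSC} and their analogue in regression \cite{ISS}. The closest earlier method is RAPS \cite{ABMJ}, which combines that p-value with a tuned penalty on the rank and is shown to do at least as well as prediction sets of constant size.

Several of our tools come from elsewhere. Joint distribution functions of scores have been used in multi-target conformal prediction \cite{MDR}, and the bound $t+t\ln(1/t)$ in Theorem~\ref{thm:JT}(b) is of a kind familiar from the study of Kendall distribution functions \cite{CFG}. Approximating many objectives at once is a theme in combinatorial optimisation \cite{GM}, where randomly shifted geometric grids are also a standard device \cite{GK}. Omniprediction \cite{omni} has a related aim, but there the output is post-processed separately for each loss, whereas here all criteria receive the same prediction set.

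\section{Criteria of Efficiency and Simultaneous Efficiency}
\label{sec:criteria}

The object space $\mathbf{X}$ is any measurable space. The label space $\mathbf{Y}$ is either a finite or countable set with the counting measure $\mu$ (\emph{classification}) or $\mathbb{R}^d$ with the Lebesgue measure $\mu$ (\emph{regression}). We write $|E|$ for $\mu(E)$. By a \emph{size} we mean a non-negative integer in classification and a non-negative real number in regression. Examples $(x,y)$ come from a distribution $Q$ with conditional densities $q(y\mid x)$ with respect to $\mu$.

A \emph{predictor} $\Gamma$ maps an object, together with any independent random numbers it needs, to a set $\Gamma(x)\subseteq\mathbf{Y}$. It is \emph{$\epsilon$-valid} if $\Prob(y\notin\Gamma(x))\le\epsilon$. Probabilities and expectations are over $(x,y)\sim Q$ and the random numbers, and we often drop the argument $x$.

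A \emph{criterion} is a non-decreasing function $\phi:[0,\infty]\to[0,\infty]$, and it prefers small values of $\Expect\phi(|\Gamma|)$. The N, M, and E criteria of \cite{criteria}, without their tie-breaking rules, are
\[
  \phi(k)=k,\qquad \phi(k)=\III_{\{k>1\}},\qquad \phi(k)=(k-1)^+.
\]
Their integrals over the significance level are the S, U, and F criteria, respectively. Other examples are all positive moments of the size, $\ln(1+k)$, and the indicator that a given capacity is exceeded.

Let $C\ge1$ and $\delta\in(0,1)$. We call $\Gamma$ \emph{$(C,\delta)$-efficient} if
\begin{equation}\label{eq:efficient}
  \Expect\phi(|\Gamma|)\le C\,\Expect\phi(|\Gamma'|)
\end{equation}
for every criterion $\phi$ and every $\delta$-valid predictor $\Gamma'$. For a given $\Gamma'$, \eqref{eq:efficient} holds for all $\phi$ if and only if
\begin{equation}\label{eq:tails}
  \Prob(|\Gamma|>s)\le C\,\Prob(|\Gamma'|>s)\quad\text{for every size $s$}.
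\end{equation}
Indeed, \eqref{eq:tails} is a special case of \eqref{eq:efficient}. Conversely, it implies the same inequality for the events $\{|\Gamma|\ge s\}$, and $\Expect\phi(|\Gamma|)=\int_0^\infty\Prob(\phi(|\Gamma|)>c)\dd c$. Thus the size of a $(1,\delta)$-efficient predictor is stochastically no larger than that of any $\delta$-valid predictor. Shrinking the prediction sets preserves $(C,\delta)$-efficiency.

\section{Idealised Setting}
\label{sec:idealised}

Until Section~\ref{sec:finite} we follow \cite{criteria} in taking $Q$ as known. An \emph{idealised conformity measure} is a real function $A$ of an example. We let it depend on independent random numbers attached to the object, which are regarded as part of the example. It determines the p-values and prediction sets
\[
  p(x,y):=Q(A<A(x,y))+\tau\,Q(A=A(x,y)),\qquad
  \Gamma^\epsilon(x):=\{y\mid p(x,y)>\epsilon\},
\]
with $\tau$ uniform on $[0,1]$. The predictor $\Gamma^\epsilon$ is $\epsilon$-valid, and
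\begin{equation}\label{eq:inclusion}
  Q(A\le t)\le\epsilon\quad\Longrightarrow\quad\Gamma^\epsilon(x)\subseteq\{y\mid A(x,y)>t\}.
\end{equation}
Taking $A:=\III_{\{y\in\Gamma(x)\}}$ shows that every $\epsilon$-valid $\Gamma$ contains an idealised conformal predictor at level $\epsilon$.

For each $x$, arrange the labels of positive density in decreasing order of $q(y\mid x)$, breaking ties by a fixed order (lexicographic in regression). The \emph{rank} of such a label is
\[
  V=V(x,y):=|\{y'\mid y'\text{ precedes }y\}|+\zeta\,|\{y\}|,
\]
where $\zeta$ is uniform on $(0,1)$. Labels of zero density have rank $\infty$. Put
\[
  r_x(s):=\Prob(V>s\mid x),\qquad R=R(x,y):=r_x(V(x,y)),
\]
where the probability is over $y$ and $\zeta$, and call $R$ the \emph{conditional p-value}. In classification, $r_x(j)$ is the total probability of all labels but the $j$ most probable, and $r_x$ is linear between integers. We use three standard facts.
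\begin{itemize}
\item[(i)]
The function $r_x$ is continuous, starts at $1$, tends to $0$, and is strictly decreasing while positive. Let $k_x$ be its inverse on $(0,1]$, extended by $k_x(h):=0$ for $h>1$. The variable $R$ is uniform on $(0,1)$ and independent of $x$, and $V=k_x(R)$ almost surely.
\item[(ii)]
A set of size at most $s$ misses $y$ with conditional probability at least $r_x(s)$.
\item[(iii)]
If $s$ is a size, then $|\{y\mid V\le s\}|\le s$. Hence any set larger than $s$ contains a label with $V>s$ and $R\le r_x(s)$.
\end{itemize}
The \emph{joint tail function} is
\begin{equation}\label{eq:J}
  J(s,h):=Q(V\ge s,\ R\le h)=\Expect\min(r_x(s),h),
\end{equation}
the equality following from (i). It is continuous, non-increasing in $s$, and non-decreasing and concave in $h$. It limits what any competitor can do.

\begin{lemma}\label{lem:competitor}
If $\Gamma'$ is $\delta$-valid, then $J(s,h)\le\delta+h\Prob(|\Gamma'|>s)$ for all sizes $s$ and all $h>0$.
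\end{lemma}
\begin{proof}
Bound the minimum in \eqref{eq:J} by $h$ when $|\Gamma'(x)|>s$ and by $r_x(s)$ otherwise. By (ii), the second case contributes at most $\delta$.
\end{proof}

\section{A Conformity Measure for All Criteria}
\label{sec:JT}

Consider the idealised conformity measure
\begin{equation}\label{eq:JT}
  A(x,y):=J\bigl(V(x,y),\,R(x,y)/\xi\bigr).
\end{equation}
For $\xi:=1$ we call it the \emph{JT (joint tail)} measure. When $\xi$ is an independent random number uniform on $(0,1)$, we call it the \emph{RJT (randomised joint tail)} measure. For $t\in(0,1]$ put
\[
  g(t):=
  \begin{cases}
    t+t\ln(1/t) & \text{for JT}\\
    t+\frac12t\ln(1/t) & \text{for RJT},
  \end{cases}
\]
and set $g(0):=0$ and $g(t):=1$ for $t>1$. The function $g$ is concave and is an increasing bijection of $[0,1]$.

\begin{theorem}\label{thm:JT}
Let $A$ be the JT or RJT measure. For every $Q$ and every $t\in(0,1)$:
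\begin{itemize}
\item[(a)] the predictor $\{y\mid A(x,y)>t\}$ is $\bigl(\frac{t}{t-\delta},\delta\bigr)$-efficient for all $\delta\in(0,t)$;
\item[(b)] $Q(A\le t)\le g(t)$.
\end{itemize}
Consequently, the idealised conformal predictor at level $\epsilon=g(t)$ is $(C,(1-1/C)t)$-efficient for all $C>1$.
\end{theorem}

As $\epsilon\to0$, we have $t\sim\epsilon/\ln(1/\epsilon)$ for JT and $t\sim2\epsilon/\ln(1/\epsilon)$ for RJT. The measure \eqref{eq:JT} involves none of $\phi$, $\epsilon$, $\delta$, and $C$.

\begin{proof}[Proof of Theorem~\ref{thm:JT}]
For either choice of $\xi$ we have $\Prob(\xi\le c)\le\min(c,1)$, and so
\begin{equation}\label{eq:Markov}
  \Prob(\xi h\le r_x(s))\le J(s,h)/h\qquad(h>0).
\end{equation}

(a) Fix a size $s$ and a $\delta$-valid $\Gamma'$, and put $u:=\Prob(|\Gamma'|>s)$. If our prediction set is larger than $s$, then (iii) and the monotonicity of $J$ give
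\begin{equation}\label{eq:large}
  J(s,r_x(s)/\xi)>t.
\end{equation}
This never happens if $J(s,\cdot)\le t$ everywhere. Otherwise choose $h>0$ with $J(s,h)=t$. Then \eqref{eq:large} implies $r_x(s)>\xi h$, which has probability at most $t/h$ by \eqref{eq:Markov}. Lemma~\ref{lem:competitor} gives $t-\delta\le hu$, so $t/h\le tu/(t-\delta)$. This is \eqref{eq:tails}.

(b) For $h>0$ define $T_h:=k_x(\xi h)$ and
\[
  B_h:=\{(x,\xi)\mid\xi h<1,\ J(T_h,h)\le t\}.
\]
By (i) and the substitution $\rho=\xi h$,
\begin{equation}\label{eq:integral}
  Q(A\le t)=\Expect\int_0^1\III_{\{J(k_x(\rho),\rho/\xi)\le t\}}\dd\rho
  =\int_0^\infty\Expect(\xi\III_{B_h})\dd h.
\end{equation}
Let $G_h(s):=\Prob(T_h\ge s)$. For $s>0$, the event $T_h\ge s$ is the event $\xi h\le r_x(s)$, so $G_h(s)\le J(s,h)/h$ by \eqref{eq:Markov}. On $B_h$ we have $T_h>0$, and therefore $G_h(T_h)\le t/h$. Since $\Prob(G_h(T_h)\le c)\le c$ for all $c\ge0$,
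\[
  \Prob(B_h)\le\min(1,t/h).
\]
For JT, $B_h$ is empty when $h\ge1$, and \eqref{eq:integral} is at most $\int_0^1\min(1,t/h)\dd h=g(t)$.

For RJT, decreasing $\xi$ cannot decrease $T_h$ and so cannot increase $J(T_h,h)$. The section of $B_h$ at $x$ is thus an interval from $0$ to some $m_x\le\min(1,1/h)$, and $\Expect m_x=\Prob(B_h)$. Hence
\[
  \Expect(\xi\III_{B_h})=\tfrac12\Expect m_x^2\le\tfrac12\min(1,1/h)\min(1,t/h).
\]
The integrals of this bound over $(0,t)$, $(t,1)$, and $(1,\infty)$ are $t/2$, $\frac12t\ln(1/t)$, and $t/2$. Their sum is $g(t)$.

The last claim follows from (a), (b), and \eqref{eq:inclusion}.
\end{proof}

The theorem also covers criteria that do not involve a significance level. In classification, let $p_{(j)}$ be the $j$th largest p-value for the object.

\begin{corollary}
Suppose $|\mathbf{Y}|=K<\infty$. Let $p$ be the p-values for JT or RJT, and $p'$ those for any idealised conformity measure. Then $\Expect p_{(j)}\le4g(\Expect p'_{(j)})$ for all $j$. In particular, the values of the U, F, and S criteria satisfy
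\[
  U\le4U'\ln\frac{e}{U'},\qquad F\le4F'\ln\frac{eK}{F'},\qquad S\le4S'\ln\frac{eK}{S'}.
\]
\end{corollary}
\begin{proof}
The event $p_{(j)}>\epsilon$ is the event $|\Gamma^\epsilon|>j-1$. Theorem~\ref{thm:JT} with $C=2$ gives $\Prob(p_{(j)}>g(t))\le2\Prob(2p'_{(j)}>t)$. Integrating with respect to $g(t)$ and using concavity,
\[
  \Expect p_{(j)}\le2\Expect g(2p'_{(j)})\le4\Expect g(p'_{(j)})\le4g(\Expect p'_{(j)}).
\]
Now $U=\Expect p_{(2)}$, $F=\sum_{j\ge2}\Expect p_{(j)}$, and $S=\sum_{j\ge1}\Expect p_{(j)}$. Use $g(t)\le t\ln(e/t)$ and apply Jensen's inequality to the sums.
\end{proof}

\begin{remark}
For light-tailed problems the change of level is asymptotically free. Let $\opt_\phi(\epsilon)$ be the infimum of $\Expect\phi(|\Gamma'|)$ over $\epsilon$-valid $\Gamma'$. Suppose that $\opt_\phi(\epsilon/\ln^2(1/\epsilon))\sim\opt_\phi(\epsilon)$ as $\epsilon\to0$, which is the case when $\opt_\phi(\epsilon)$ is asymptotic to a multiple of a power of $\ln(1/\epsilon)$. Taking $\delta:=\epsilon/\ln^2(1/\epsilon)$ gives $\delta/t\to0$. So both measures satisfy $\Expect\phi(|\Gamma^\epsilon|)\sim\opt_\phi(\epsilon)$, at the same level, for every such $\phi$.
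\end{remark}

\section{The Price of Simultaneous Efficiency}
\label{sec:price}

We now ask what the best guarantee of this kind is. Let $\epsilon_C(\delta)$ be the infimum of those $\epsilon$ for which every $Q$, on any $\mathbf{X}$ and $\mathbf{Y}$, admits an $\epsilon$-valid $(C,\delta)$-efficient predictor. For $C>1$ define $\lambda>0$ by $C=(e^\lambda-1)/\lambda$. Put
\[
  n_C(\eta):=
  \begin{cases}
    \dfrac1\lambda\ln\Bigl(1+\dfrac{C-1}{\eta}\Bigr) & \text{if $C>1$}\\[3mm]
    1/(2\eta) & \text{if $C=1$},
  \end{cases}
  \qquad
  \Pi_C(\delta):=\min_{\eta>0}\bigl(\eta+\delta\,n_C(\eta)\bigr).
\]

\begin{theorem}\label{thm:price}
For all $C\ge1$ and $\delta\in(0,1)$,
\[
  \Pi_C(\delta)-C\delta\le\epsilon_C(\delta)\le\Pi_C(\delta).
\]
The lower bound holds even if $\mathbf{X}$ and $\mathbf{Y}$ are required to be finite. In particular, $\sqrt{2\delta}-\delta\le\epsilon_1(\delta)\le\sqrt{2\delta}$, and for fixed $C>1$,
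\[
  \epsilon_C(\delta)=\frac{\delta}{\lambda}\ln\frac1\delta+O(\delta)\qquad(\delta\to0).
\]
\end{theorem}

For $C>1$, the largest $\delta$ that can be guaranteed at level $\epsilon$ is therefore asymptotic to $\lambda\epsilon/\ln(1/\epsilon)$. Since $\lambda\le2(C-1)$, this exceeds the $\delta$ achieved by RJT by a factor of at most $C$. So the leading constant of RJT becomes optimal as $C\to1$, even in comparison with predictors built for one pair $(C,\delta)$.

The predictor behind Theorem~\ref{thm:price} is built for one level. For $C=1$ a single conformity measure serves all small levels, with a constant arbitrarily close to the optimal $1/2$.

\begin{theorem}\label{thm:exact}
For every $a\in(0,1)$ and every $Q$ there is an idealised conformity measure whose conformal predictor at each level $\epsilon<a$ is $(1,\delta)$-efficient with
\[
  \delta=\frac{\epsilon^2}{2(1+2a)^2}.
\]
\end{theorem}

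One might hope to obtain such guarantees by optimising a well-chosen criterion. This is impossible.

\begin{theorem}\label{thm:none}
Let $\phi$ be a criterion that is finite and non-constant on $\{0,1,2,\ldots\}$. There is $\epsilon_0>0$ with the following property. For all $0<\delta<\epsilon<\epsilon_0$ and every integer $L\ge1$, there are a distribution $Q$ on a finite example space, an integer $j\ge1$, and a $\delta$-valid $\Gamma'$ such that
\[
  \Prob(|\Gamma'|>j)\le2\epsilon,\qquad\text{whereas}\qquad\Prob(|\Gamma|>Lj)\ge1/2
\]
for every $\Gamma$ minimising $\Expect\phi(|\Gamma|)$ among $\epsilon$-valid predictors.
\end{theorem}

This applies to the CP, SP, and MCP measures of \cite{criteria}, which optimise the N, M, and E criteria. Theorems~\ref{thm:price}--\ref{thm:none} are proved in the next section, and Table~\ref{tab:results} collects the results.

\begin{table}[tb]
\caption{The value of $\delta$ for which $(C,\delta)$-efficiency is guaranteed at level $\epsilon$, to leading order as $\epsilon\to0$ with $C$ fixed}
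\label{tab:results}
\begin{center}
\begin{tabular}{l|c|c}
\hline
\textbf{Predictor} & $C$ & $\delta$\\
\hline\hline
optimal for one criterion (Theorem~\ref{thm:none}) & any & none\\
\hline
JT (Theorem~\ref{thm:JT}) & $C>1$ & $(1-1/C)\,\epsilon/\ln(1/\epsilon)$\\
RJT (Theorem~\ref{thm:JT}) & $C>1$ & $2(1-1/C)\,\epsilon/\ln(1/\epsilon)$\\
\hline
best possible (Theorem~\ref{thm:price}) & $(e^\lambda-1)/\lambda$ & $\lambda\,\epsilon/\ln(1/\epsilon)$\\
best possible (Theorems~\ref{thm:price} and~\ref{thm:exact}) & $1$ & $\epsilon^2/2$\\
\hline
\end{tabular}
\end{center}
\end{table}

Neither ingredient of JT suffices alone. Take $K$ labels and two objects. For the first object, one label has probability $1-\delta/2$ and the others share the remainder equally. For the second, all labels are equally likely.
\begin{itemize}
\item
Let the second object have probability $\delta/2$. The conformity measure $R$ (that is, APS) has expected size at least $(1-\epsilon)\delta K/2$. A $\delta$-valid predictor need never output more than one label.
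\item
Let the second object have probability $2\epsilon$. The conformity measure $-V$ always outputs at least $\lfloor K/2\rfloor$ labels. A $\delta$-valid predictor can output a singleton with probability $1-2\epsilon$.
\end{itemize}

\section{Proofs of Theorems~\ref{thm:price}--\ref{thm:none}}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:price}: upper bound}

For $w\in(0,1)$ and $s\ge0$, minimise $\Expect(r_x(s)\III_D)$ over events $D$ of probability at least $1-w$. The minimum is attained by taking the objects with the smallest $r_x(s)$, with ties broken at random. It is continuous in $s$ and tends to $0$. Let $s_w$ be the smallest $s$ at which it is at most $\delta$. Let $H_w$ output $\{y\mid V\le s_w\}$ on the corresponding event and $\mathbf{Y}$ otherwise. Then $H_w$ is $\delta$-valid. Moreover, for every $\delta$-valid $\Gamma'$ and every size $s$,
\begin{equation}\label{eq:quantile}
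  \Prob(|\Gamma'|>s)\le w\quad\Longrightarrow\quad\Prob(|H_w|>s)\le w.
\end{equation}
Indeed, (ii) applied to $D=\{|\Gamma'|\le s\}$ gives $s_w\le s$, and (iii) gives the conclusion.

Let $\eta$ attain the minimum defining $\Pi_C(\delta)$. We may assume $\eta<1$, since otherwise the empty predictor will do. Draw an independent $\xi$ uniformly from $(0,1)$, and for $i=0,1,\ldots$ put
\[
  w_i:=
  \begin{cases}
    b\,(e^{\lambda(i+\xi)}-1),\text{ where }b:=\eta/(C-1), & \text{if $C>1$}\\
    2\eta(i+\xi) & \text{if $C=1$}.
  \end{cases}
\]
Let $\Gamma_0$ be the intersection of the $H_{w_i}$ over all $i$ with $w_i<1$. The expected number of such $i$ is $n_C(\eta)$, so $\Gamma_0$ errs with probability at most $\delta n_C(\eta)$.

Fix a $\delta$-valid $\Gamma'$ and a size $s$, and put $u:=\Prob(|\Gamma'|>s)$. Let $w$ be the smallest $w_i$ with $w_i\ge u$. By \eqref{eq:quantile}, $\Prob(|\Gamma_0|>s\mid\xi)\le w$; this is trivial if $w\ge1$. For $C>1$, $\ln\frac{w+b}{u+b}$ is uniform on $(0,\lambda)$, so $\Expect w=C(u+b)-b$. For $C=1$, $w-u$ is uniform on $(0,2\eta)$. In both cases
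\begin{equation}\label{eq:grid}
  \Prob(|\Gamma_0|>s)\le Cu+\eta.
\end{equation}

Finally, take an event of probability $\eta$ on which $|\Gamma_0|$ is largest, with ties broken at random, and replace the prediction by $\emptyset$ on it. This lowers each probability $\Prob(|\Gamma_0|>s)$ by $\eta$ or to zero, which gives \eqref{eq:tails}. The error probability is at most $\eta+\delta n_C(\eta)=\Pi_C(\delta)$. \qed

\begin{remark}
For finite $\mathbf{X}$ and $\mathbf{Y}$ the argument has two extensions.

First, at level $\Pi_C(\delta)+\delta$ it also covers all \emph{observed} criteria $\Expect\phi(|\Gamma\setminus\{y\}|)$, such as OM and OE in \cite{criteria}. Replace $|\Gamma|$ by $\sigma:=|\Gamma|-\frac12\III_{\{y\in\Gamma\}}$, which is monotone in $\Gamma$. For integer $j$, $\sigma>j$ means $|\Gamma|>j$, and $\sigma>j+\frac12$ means $|\Gamma\setminus\{y\}|>j$. Let $H_w$ minimise the $(1-w)$-quantile of $\sigma$ among $\delta$-valid predictors, so that \eqref{eq:quantile} and \eqref{eq:grid} hold for $\sigma$. The emptied event lies between $\{|\Gamma_0|>j_0\}$ and $\{|\Gamma_0|\ge j_0\}$ for some $j_0$. The last step therefore works for all thresholds in $\frac12\mathbb{Z}$ except $j_0-\frac12$. For that threshold, intersect with one more $\delta$-valid predictor, optimal for it.

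Second, suppose validity is required conditionally on each label, both of our predictor and of its competitors, and each label has probability at least $\pi$. Let $H_w$ minimise the $(1-w)$-quantile of the size among these competitors. Emptying now adds at most $\eta/\pi$ to each conditional error probability, so the level $\Pi_C(\pi\delta)/\pi$ suffices.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:price}: lower bound}

Let the object $x\in[0,1]$ satisfy $\Prob(x>s)=G(s)$ for $s\in[0,1]$. Here $G$ is continuous and decreasing on $[0,\infty)$, with $G(0)=1$ and $G(1)=0$. Let $\mathbf{Y}:=\{0,\ldots,K\}$. Give each of the labels $1,\ldots,\lfloor Kx\rfloor$ conditional probability $1/K$, and give the remainder to label $0$. One may replace $x$ by $\lfloor Kx\rfloor$ to make $\mathbf{X}$ finite, since a predictor can simulate the rest of $x$. Omitting one of the labels $1,\ldots,\lfloor Kx\rfloor$ costs $1/K$ in conditional error, so every $\epsilon$-valid $\Gamma$ satisfies
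\begin{equation}\label{eq:size-lower}
  \Expect|\Gamma|\ge\Expect\lfloor Kx\rfloor-K\epsilon\ge K\int_0^1G-K\epsilon-1.
\end{equation}

We will choose $G$ together with an increasing map $s\mapsto s'>s$ such that
\begin{equation}\label{eq:chord}
  \int_s^{s'}\bigl(G(v)-G(s')\bigr)\dd v=\delta\qquad(s\ge0).
\end{equation}
Put $u(s):=G(s')^+$. For $j=1,\ldots,K$ and $s=(j-1)/K$, consider the predictor that outputs $\{0,\ldots,j-1\}$ if $x\le s'$ and $\mathbf{Y}$ otherwise. Its error probability is at most $\Expect\bigl((x-s)^+\III_{\{x\le s'\}}\bigr)$. This equals the integral \eqref{eq:chord} if $s'\le1$ and is at most that integral otherwise. Its size exceeds $j$ with probability $u(s)$. So, if $\Gamma$ is $(C,\delta)$-efficient, summing \eqref{eq:tails} gives
\[
  \Expect|\Gamma|\le1+C\sum_{j=1}^Ku\Bigl(\frac{j-1}{K}\Bigr)\le1+C+CK\int_0^\infty u.
\]
Comparing with \eqref{eq:size-lower} and letting $K\to\infty$, we obtain
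\begin{equation}\label{eq:lower}
  \epsilon_C(\delta)\ge\int_0^1G-C\int_0^\infty u.
\end{equation}

For $C=1$ take $G(s):=1-s$ and $s':=s+\sqrt{2\delta}$. The right-hand side of \eqref{eq:lower} is at least $\frac12-\frac12(1-\sqrt{2\delta})^2=\sqrt{2\delta}-\delta$, and $\Pi_1(\delta)=\sqrt{2\delta}$.

For $C>1$ define $a,b>0$ by $a(\lambda-1+e^{-\lambda})=\delta$ and $a=b(1+b)$. Take
\[
  G(s):=\frac{a}{s+b}-b,\qquad s'+b:=e^\lambda(s+b).
\]
Then \eqref{eq:chord} holds. With $\ell:=\ln(1+1/b)$,
\[
  \int_0^1G=a\ell-b,\qquad\int_0^\infty u\le ae^{-\lambda}(\ell-\lambda-1)+b^2.
\]
The last expression is the signed integral of $ae^{-\lambda}/(s+b)-b$ from $0$ to its root. It equals $\int_0^\infty u$ if the root is positive, and it is non-negative otherwise. Since $a(1-Ce^{-\lambda})=\delta/\lambda$, \eqref{eq:lower} yields
\[
  \epsilon_C(\delta)\ge\frac{\delta\ell}{\lambda}+(C-1)b-Ca\bigl(1-(1+\lambda)e^{-\lambda}\bigr).
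\]
The first two terms equal $\eta+\delta n_C(\eta)$ for $\eta=(C-1)b$, so their sum is at least $\Pi_C(\delta)$. The subtracted term is at most $C\delta$, because $1-(1+\lambda)e^{-\lambda}\le\lambda-1+e^{-\lambda}$. (Both sides vanish at $0$, and their derivatives satisfy $\lambda e^{-\lambda}\le1-e^{-\lambda}$.)

For fixed $C>1$ the minimum defining $\Pi_C(\delta)$ is attained at $\eta\sim\delta/\lambda$, which gives the asymptotic formula. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

We construct nested predictors $\Gamma_h$, $h\in(0,a)$, such that $\Gamma_h$ is $(1+2a)h$-valid and $(1,h^2/2)$-efficient. This suffices. Indeed, put $A(x,y):=\inf\{h\mid y\notin\Gamma_h(x)\}$, with $\inf\emptyset:=a$. Then $Q(A\le h)\le(1+2a)h$ and $\{y\mid A>h\}\subseteq\Gamma_h$, and \eqref{eq:inclusion} applies with $h=\epsilon/(1+2a)$.

Let $\xi$ be an independent uniform number in $(0,1)$, and let $s_h$ be the smallest $s$ with $J(s,h)\le h^2/2$. Since $J(0,h)=h$, we have $J(s_h,h)=h^2/2$. Since $J(s,h)/h^2$ is non-increasing in $h$, so is $s_h$. Define the events
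\[
  Z_h:=\{\xi h<r_x(s_h)\},\qquad \bar Z_h:=\bigcup_{h'\le h}Z_{h'}.
\]
Then $\Prob(Z_h)=J(s_h,h)/h=h/2$. All $Z_{h'}$ with $h'\in[h/2,h]$ are contained in $\{\xi h/2<r_x(s_h)\}$, which has probability $2J(s_h,h/2)/h\le h$. Applying this to $h,h/2,h/4,\ldots$ gives $\Prob(\bar Z_h)\le2h$.

Let $W_h$ be the event of probability $h/2$ on which $k_x(a)$ is largest. Ties are broken by one more independent random number, so that $W_h$ grows with $h$. Put
\[
  \theta_h:=
  \begin{cases}
    1 & \text{on $W_h$}\\
    a & \text{on $\bar Z_h\setminus W_h$}\\
    \xi h & \text{elsewhere},
  \end{cases}
  \qquad
  \Gamma_h(x):=\{y\mid R(x,y)>\theta_h\}.
\]
As $\theta_h$ is non-decreasing in $h$, the predictors are nested. By (i), the error probability is $\Expect\theta_h\le h/2+2ah+h/2$.

Fix a size $s$. By (iii), $|\Gamma_h|>s$ implies the event $E:=\{r_x(s)>\theta_h\}$. Both $E$ and $D:=\{r_x(s)>a\}=\{k_x(a)>s\}$ are contained in $B:=\{r_x(s)>\xi h\}$, and $\Prob(B)=J(s,h)/h$. Up to null sets, one of the following holds.
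\begin{itemize}
\item
$W_h\subseteq D$. Then $W_h$ is a subset of $B$ that has probability $h/2$ and is disjoint from $E$.
\item
$D\subseteq W_h$. Then $r_x(s)\le a$ outside $W_h$, so $E$ is disjoint from $Z_h$. The event $Z_h$ has probability $h/2$, and it either contains $B$ or is contained in $B$.
\end{itemize}
In both cases $\Prob(E)\le(J(s,h)/h-h/2)^+$. By Lemma~\ref{lem:competitor}, this is at most $\Prob(|\Gamma'|>s)$ for every $(h^2/2)$-valid $\Gamma'$. \qed

\subsection{Proof of Theorem~\ref{thm:none}}

Assume, without loss of generality, that $\phi(0)=0$ and $\epsilon_0\le1/4$. Let $\Gamma$ denote an optimal $\epsilon$-valid predictor. Call an object \emph{easy} if one of its labels has probability $1-\delta$ and $L$ others have probability $\delta/L$ each. There are three cases.

Suppose first that $\phi$ is constant on $\{1,2,\ldots\}$. Take a single easy object and $j:=1$, and let $\Gamma'$ output the most probable label. The optimal $\Gamma$ is empty with probability $\epsilon$, and so must contain all $L+1$ labels otherwise.

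Suppose next that $\phi$ is unbounded. Choose $n$ with $\frac23\phi(n)>\phi(L+1)L/\delta$. Take an easy object of probability $1-2\epsilon$, and a hard object of probability $2\epsilon$ with $4n$ equally likely labels. Let $j:=1$, and let $\Gamma'$ output the most probable label for the easy object and $\mathbf{Y}$ for the hard one. Let $z\le\epsilon$ be the probability that the object is easy and $\Gamma$ errs, and suppose $z>0$. With probability at most $zL/\delta$, the object is easy and one of its labels is omitted. Outputting exactly its $L+1$ labels on this event reduces the error probability by $z$, at a cost of at most $\phi(L+1)zL/\delta$. For the hard object the conditional coverage is at least $1/2$, so $|\Gamma|\ge n$ with conditional probability at least $1/3$. We can therefore empty such a prediction on an event of probability $2z/3$, saving at least $\frac23z\phi(n)$. This contradicts optimality. Hence $z=0$ and $\Prob(|\Gamma|>L)\ge1-2\epsilon$.

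In the remaining case we may assume $\sup_k\phi(k)=1$, and $c:=\phi(m)-\phi(m-1)>0$ for some $m\ge2$. Let $\epsilon_0:=\min(c/16,1/(8m))$. Choose $j\ge m$ with $1-\phi(\lceil j/2\rceil)\le\delta$. Take two equally likely objects. For the first, $j$ main labels share the probability $1-\delta$ equally, and $2Lj$ others share $\delta$ equally. The second has $m$ labels, the least likely of which has probability $8\epsilon$. Let $\Gamma'$ output the $j$ main labels for the first object and the $m$ labels for the second. It is $\delta$-valid and never larger than $j$.

For the first object, a set of size $k\le Lj$ has conditional error at least $\delta/2$, and at least $1/2$ if $k\le j/2$. So $1-\phi(k)$ is at most twice its conditional error. Suppose $\Gamma$ outputs such sets with positive probability. Replacing them by $\mathbf{Y}$ reduces the error probability by some $z\in(0,\epsilon]$, at a cost of at most $2z$. With probability at least $1/2-1/8$, the object is the second one and $\Gamma$ contains all its $m$ labels. On a part of this event of probability $z/(8\epsilon)\le1/8$, output only its $m-1$ most likely labels. This adds $z$ to the error probability and saves at least $cz/(8\epsilon)>2z$, a contradiction. Hence $|\Gamma|>Lj$ almost surely for the first object. \qed

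\section{Efficiency of Non-idealised Predictors}
\label{sec:finite}

Now $Q$ is unknown, and we have $l\ge2$ independent examples $z_1,\ldots,z_l$ from it. Efficiency is understood conditionally on these examples, and $c$ denotes a sufficiently large absolute constant.

We use the Vapnik--Chervonenkis bounds on relative deviations (\cite{BBL}, Theorem~5.1) in the following form. Suppose a class of events picks out at most $N$ subsets of any $2l$ points. Then, with probability at least $1-\beta$, the empirical distribution $Q_l$ satisfies
\begin{equation}\label{eq:VC}
  \Bigl|\sqrt{Q_l(E)}-\sqrt{Q(E)}\Bigr|\le2\sqrt{\ln(8N/\beta)/l}
\end{equation}
for all $E$ in the class.

\subsection{The JT conformal predictor}

Let $\hat q(y\mid x)$ be any conditional density, fitted on separate data, and compute $V$ and $R$ from $\hat q$. Given a test object $x$ and a potential label $y$, put $z_{l+1}:=(x,y)$ and define the conformity scores
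\begin{equation}\label{eq:count}
  \alpha_i:=\frac{\#\{j=1,\ldots,l+1\mid V_j\ge V_i,\ R_j\le R_i/\xi_i\}}{l+1}.
\end{equation}
Each example has its own random numbers, and $\xi_i=1$ for JT. The rule \eqref{eq:count} treats the examples symmetrically, so the conformal predictor it determines is valid for all $Q$ and $\hat q$ \cite{book}. Its p-value is at most the fraction of $i$ with $\alpha_i\le\alpha_{l+1}$.

Define the Hellinger distance $d$ by $d^2:=\Expect\int(\sqrt q-\sqrt{\hat q})^2\dd\mu$. Recall that $d^2$ is at most the excess logarithmic loss of $\hat q$.

\begin{theorem}\label{thm:finite}
Let $\beta\in(0,1)$ and $\Delta:=d+c\sqrt{\ln(l/\beta)/l}$. With probability at least $1-\beta$, the following holds for all $\epsilon,\delta,t\in(0,1)$ at once. If
\[
  \sqrt{g\bigl((\sqrt t+2\Delta)^2\bigr)}+\Delta\le\sqrt\epsilon
  \qquad\text{and}\qquad
  \delta':=(\sqrt\delta+d)^2<t,
\]
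then the conformal predictor determined by \eqref{eq:count} at level $\epsilon$ is $\bigl(\frac{t}{t-\delta'},\delta\bigr)$-efficient.
\end{theorem}

Thus the guarantee of Theorem~\ref{thm:JT}, with its leading constant, survives when $\Delta^2=o(\epsilon/\ln(1/\epsilon))$. The competitors may still depend on the true $Q$.

\begin{proof}
Let $\hat Q$ have the same distribution of objects as $Q$ and the conditional densities $\hat q$. Let $\hat A$ be the measure \eqref{eq:JT} for $\hat Q$. The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:Hellinger}
  \Bigl|\sqrt{Q(E)}-\sqrt{\hat Q(E)}\Bigr|\le d
\end{equation}
for every event $E$. Apply \eqref{eq:VC} to the events $\{V\ge s,R\le h\}$ and $\{\hat A\le t\}$, for which $N\le2(2l+1)^2$. Adding one example changes the square root of a frequency by at most $(l+1)^{-1/2}$. So, with probability at least $1-\beta$ and whatever $z_{l+1}$ is, the frequency $f(E)$ of each of these events among $z_1,\ldots,z_{l+1}$ satisfies $|f(E)^{1/2}-\hat Q(E)^{1/2}|\le\Delta$. In particular, $|\alpha_i^{1/2}-\hat A(z_i)^{1/2}|\le\Delta$ for all $i$.

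Suppose $\hat A(x,y)\le t$. Every $i$ with $\alpha_i\le\alpha_{l+1}$ then has $\hat A(z_i)\le t':=(\sqrt t+2\Delta)^2$. By Theorem~\ref{thm:JT}(b) for $\hat Q$, the p-value is at most $(\sqrt{g(t')}+\Delta)^2\le\epsilon$. Hence the prediction set is contained in $\{y\mid\hat A>t\}$. By \eqref{eq:Hellinger}, a predictor that is $\delta$-valid under $Q$ is $\delta'$-valid under $\hat Q$. Sizes have the same distribution under $Q$ and $\hat Q$, so Theorem~\ref{thm:JT}(a) for $\hat Q$ completes the proof.
\end{proof}

\subsection{Arbitrary candidate predictors}

Without an accurate model one can still compete with a given family of predictors, at essentially the price in Theorem~\ref{thm:price}. The family might consist of many models, each trained for a different criterion.

\begin{theorem}\label{thm:agnostic}
Let $\mathcal{H}$ be a family of $M$ predictors, let $C\ge1$ and $\delta,\beta\in(0,1)$, and put $\Delta:=c\sqrt{\ln(Ml/\beta)/l}$. From $z_1,\ldots,z_l$ one can construct a predictor $\Gamma$ such that, for every $Q$, with probability at least $1-\beta$:
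\begin{itemize}
\item its error probability is at most $\Pi_C\bigl((\sqrt\delta+2\Delta)^2\bigr)+4\Delta$;
\item \eqref{eq:efficient} holds for every criterion $\phi$ and every $\delta$-valid $\Gamma'\in\mathcal{H}$.
\end{itemize}
If all members of $\mathcal{H}$ output convex sets, so does $\Gamma$.
\end{theorem}
\begin{proof}
Split the examples into two halves. By \eqref{eq:VC}, with probability at least $1-\beta/2$ the first half estimates, to within $\Delta$, all probabilities $\Prob(|H|>s)$ and the square roots of all error probabilities, $H\in\mathcal{H}$. Retain those $H$ whose empirical error is at most $(\sqrt\delta+\Delta)^2$; if there are none, output $\mathbf{Y}$. The retained predictors include all $\delta$-valid ones, and each errs with probability at most $\delta':=(\sqrt\delta+2\Delta)^2$.

For $w\in(0,1)$, let $H_w$ be a retained $H$ minimising the least $s$ at which the empirical frequency of $|H|>s$ is at most $w+\Delta$. Then \eqref{eq:quantile} holds for $\delta$-valid $\Gamma'\in\mathcal{H}$, with $w+2\Delta$ on the right. Form $\Gamma_0$ as in Section~\ref{sec:proofs}, with $\eta$ optimal for $\Pi_C(\delta')$. It satisfies \eqref{eq:grid} with $\eta+2\Delta$ in place of $\eta$.

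If $\eta+4\Delta\ge1$, output $\emptyset$. Otherwise use the second half to choose a threshold for $|\Gamma_0|$, with ties broken at random, that is exceeded with probability between $\eta+2\Delta$ and $\eta+4\Delta$. By \eqref{eq:VC}, an empirical quantile achieves this with probability at least $1-\beta/2$. Emptying the predictions above the threshold gives both claims. Intersection and emptying preserve convexity.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The conflict between size-based criteria of efficiency can be measured on the scale of significance levels. A logarithmic change of level reduces it to any prescribed factor $C>1$, and a quadratic change removes it. These are worst-case figures, and at conventional levels they are not small. For instance, Theorem~\ref{thm:JT} puts RJT at level $0.1$ within a factor $1.36$ of every predictor at level $0.01$. For a particular $Q$, part (a) of that theorem gives a better guarantee whenever the $\epsilon$-quantile of the conformity scores exceeds $g^{-1}(\epsilon)$.

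The following questions remain open:
\begin{itemize}
\item
For fixed $C>1$, can one conformity measure attain the constant $\lambda$ of Theorem~\ref{thm:price} at all small levels?
\item
Is there a formula as simple as \eqref{eq:JT} that covers observed criteria, or label-conditional validity? Our results for these concern one level at a time.
\item
What is the exact price for a given number $K$ of labels? Intersecting optimal predictors for the thresholds $0,\ldots,K-1$ shows that it is at most $K\delta$, whereas our lower bound uses many labels.
\item
How does \eqref{eq:count} compare on real data with conformity measures tuned to one criterion?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ABMJ}
A.~N. Angelopoulos, S.~Bates, J.~Malik, and M.~I. Jordan.
Uncertainty sets for image classifiers using conformal prediction.
In \emph{International Conference on Learning Representations}, 2021.

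\bibitem{Boman}
S.~E. Boman.
Choosing a nonconformity score for conformal classification: an overview and benchmark.
arXiv:2605.24983, 2026.

\bibitem{BBL}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: a survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem{CFG}
P.~Cap\'era\`a, A.-L. Foug\`eres, and C.~Genest.
A stochastic ordering based on a decomposition of Kendall's tau.
In \emph{Distributions with Given Marginals and Moment Problems}. Kluwer, 1997.

\bibitem{GM}
A.~Goel and A.~Meyerson.
Simultaneous optimization via approximate majorization for concave profits or convex costs.
\emph{Algorithmica}, 44:301--323, 2006.

\bibitem{GK}
M.~Goemans and J.~Kleinberg.
An improved approximation ratio for the minimum latency problem.
\emph{Mathematical Programming}, 82:111--124, 1998.

\bibitem{omni}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder.
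Omnipredictors.
In \emph{Innovations in Theoretical Computer Science}, 2022.

\bibitem{Hoff}
P.~Hoff.
Bayes-optimal prediction with frequentist coverage control.
\emph{Bernoulli}, 29:901--928, 2023.

\bibitem{ISS}
R.~Izbicki, G.~Shimizu, and R.~B. Stern.
CD-split and HPD-split: efficient conformal regions in high dimensions.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{MDR}
S.~Messoudi, S.~Destercke, and S.~Rousseau.
Copula-based conformal prediction for multi-target regression.
\emph{Pattern Recognition}, 120, 2021.

\bibitem{RSC}
Y.~Romano, M.~Sesia, and E.~J. Cand\`es.
Classification with valid and adaptive coverage.
In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{Sadinle}
M.~Sadinle, J.~Lei, and L.~Wasserman.
Least ambiguous set-valued classifiers with bounded error levels.
\emph{Journal of the American Statistical Association}, 114:223--234, 2019.

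\bibitem{TBR}
R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas.
Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality.
arXiv:2608.27310, 2026.

\bibitem{book}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{criteria}
V.~Vovk, I.~Nouretdinov, V.~Fedorova, I.~Petej, and A.~Gammerman.
Criteria of efficiency for conformal prediction.
arXiv:1603.04416, 2016.

\bibitem{WSD}
T.~Wang, Y.~Sun, and E.~Dobriban.
Singleton-optimized conformal prediction.
arXiv preprint, 2025.

\bibitem{YK}
Y.~Yang and A.~K. Kuchibhotla.
Finite-sample efficient conformal prediction.
arXiv:2104.13871, 2021.
\end{thebibliography}

\end{document}
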